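\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,paralist,cite,algorithm,algpseudocode}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{rmk}{Remark}
\newtheorem{assump}{Assumption}
\def\bpi{\boldsymbol\pi}
\def\mb{\mathbf}
\def\mc{\mathcal}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\AS{\textbf{\texttt{AB-SAGA}}}
\def\PS{\textbf{\texttt{Push-SAGA}}}
\def\GS{\textbf{\texttt{GT-SAGA}}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{\huge\textbf{Variance reduced optimization over random directed graphs: effective resistance controls the directivity constant}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the directivity constant $\psi$, which measures the cost of one-way links to methods such as \AS, on random directed graphs of arbitrary shape. The links are independent, and their probabilities are balanced at each node and not too sparse. We show that the usual uniform weights can give $\psi\ge\exp(n^{1/20})$ on $n$ nodes, even when the mean network is undirected, almost regular, and has vanishing effective resistance. We then propose \emph{gamma weights}, which each node draws once for its own links. On every network in the model they give $\psi\le\exp(O(\sqrt R\log^{3/2}n))$, up to the ratio of the mean degrees, where $R$ is the largest effective resistance of the mean network. The spectral gap is preserved up to a factor of the same form. The exponent is optimal up to logarithms among rules that assign a weight to each possible link in advance. On vertex-transitive mean networks of small resistance, we prove that uniform weights already give $\psi=1+o(1)$. As a result, on nearly regular networks of small resistance, \AS\ with one communication round per iteration matches the guarantee of its undirected counterpart.
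\end{abstract}

\section{Introduction}\label{intro}
Many learning and estimation tasks require $n$ nodes, each holding its own data, to solve
\[
\mb P:\quad \min_{\mb x\in\mathbb R^p}F(\mb x):=\frac1n\sum_{i=1}^nf_i(\mb x),\qquad f_i(\mb x):=\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j}(\mb x),
\]
over links that may work in one direction only. The method \AS\ of Qureshi, Xin, Kar, and Khan~\cite{absaga} combines variance reduction~\cite{saga} with a row stochastic matrix $A$ and a column stochastic matrix $B$~\cite{AB,pushpull}. Its analysis expresses the cost of direction by a constant $\psi$ formed from the Perron vectors of $A$ and $B$. The spread of a Perron vector also enters the guarantees of push-sum methods such as \PS~\cite{pushsaga}, and the lower bounds in~\cite{liang}. In the worst case this spread is of order $(n-1)!$~\cite{aksoy}. These guarantees are therefore informative only on networks where the Perron vectors can be controlled.

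A basic case is a network that is balanced on average and becomes unbalanced because its links are present or absent at random. Perron vectors are well understood for Erd\H os--R\'enyi digraphs~\cite{cooper}, directed configuration models~\cite{bcs,cq}, and complete digraphs with random weights~\cite{calvert}. All of these mix rapidly, so imbalance has little room to accumulate. Directed geometric graphs are treated in~\cite{hashimoto} at polynomial degree, under an equicontinuity hypothesis on the Perron vector. Sparsifiers of balanced digraphs~\cite{cohen} avoid the question by repairing the degrees after sampling. The work closest to ours in technique is that of Sabot~\cite{sabot11,sabot13}, who controls random walks with Dirichlet transition probabilities by time reversal and flows of finite energy. There the underlying graph is deterministic. We know of no comparable bound for random links over an arbitrary mean network.

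This paper gives such a bound. Our contributions are as follows:
\begin{inparaenum}[(i)]
\item we give a local weight rule under which $\log\psi$ grows at most like the square root of the effective resistance, up to logarithms and the degree ratio, without any symmetry, geometry, or expansion;
\item we show that the square root cannot be improved by any link-wise rule, and that uniform weights can be worse than our rule by a stretched exponential factor;
\item we show that this failure of uniform weights does not occur on vertex-transitive mean networks of small resistance;
\item we deduce the complexity of \AS\ with one communication round per iteration.
\end{inparaenum}

Section~\ref{algo_dev} develops the weights, and Section~\ref{main_res} states the results. Sections~\ref{gamma}--\ref{sym} prove the results on directivity, Section~\ref{conv} proves convergence, and Section~\ref{conc} concludes.

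\textbf{Basic Notation:} The letters $C$ and $c$ denote positive universal constants whose values may change, and $n$ is sufficiently large throughout. The probability vectors $\bpi_r,\bpi_c$ satisfy $\bpi_r^\top A=\bpi_r^\top$ and $B\bpi_c=\bpi_c$. We write $A^\infty:=\mb1\bpi_r^\top$ and $B^\infty:=\bpi_c\mb1^\top$. As in~\cite{absaga}, $h_r$ and $h_c$ are the ratios of the largest to the smallest entry of $\bpi_r$ and $\bpi_c$, and
\[
\psi:=\frac{\sqrt{h_rh_c}}{n\,\bpi_r^\top\bpi_c}.
\]
We set $\psi=\infty$ if $A$ or $B$ is reducible. The number $\sigma_A$ is the operator norm of $A-A^\infty$ for $\|\mb x\|_r^2:=\sum_in\pi_{r,i}x_i^2$, and $\sigma_B$ is that of $B-B^\infty$ for $\|\mb x\|_c^2:=\sum_ix_i^2/(n\pi_{c,i})$. For a nonnegative matrix $W$, the symmetric matrix $L_W$ is defined by $\varphi^\top L_W\varphi=\sum_{i,j}w_{ij}(\varphi_i-\varphi_j)^2$.

\section{Algorithm development}\label{algo_dev}
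For $i\ne j$, let the link $(i,j)$ from $i$ to $j$ be present with probability $q_{ij}$. The graph is drawn once and then stays fixed. We call $Q=\{q_{ij}\}$ the \emph{mean network} and $\mc E:=\{(i,j):q_{ij}>0\}$ the set of possible links.

A \emph{link-wise rule} gives each possible link a nominal weight $\xi_{ij}\ge0$. The nominal weights may be random and may depend on $Q$, but they are independent of the graph. We put $w_{ij}=\xi_{ij}$ if the link is present and $w_{ij}=0$ otherwise. The senders apply the rule to obtain $W$, and the receivers apply it to obtain $\widetilde W$. They then set $a_{ii}=b_{ii}=1/2$ and
\begin{equation}\label{AB}
b_{ji}=\frac{w_{ij}}{2\sum_kw_{ik}},\qquad a_{ji}=\frac{\widetilde w_{ij}}{2\sum_k\widetilde w_{kj}}.
\end{equation}
The choice $\xi_{ij}=1$ gives the \emph{uniform weights}, a lazy form of the degree-based weights in~\cite{absaga}.

Uniform weights carry a bias. A node with $a$ reliable links to its left and a random number $b$ of links to its right sends the fraction $b/(a+b)$ of its outgoing mass to the right. This fraction is concave in $b$, so on average less mass moves right than in the mean network. The bias is small at one node, but it can compound across the graph.

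Independent gamma variables have a time-reversal symmetry that rules out such a bias. They are never zero, whereas an absent link has weight zero. However, a gamma variable of small shape is often so close to zero that the difference may be negligible. This suggests the following rule. Let
\[
\delta:=n^{-200},\qquad \Lambda:=\int_\delta^\infty\frac{e^{-s}}s\,ds\in[100\log n,\,201\log n].
\]
For each link, draw an integer $N$ with $\PP(N=k)=e^{-q_{ij}}q_{ij}^{k-1}/k!$ for $k\ge1$, and $N=0$ otherwise. Let $\xi_{ij}$ be the sum of $N$ independent variables with density $e^{-s}/(\Lambda s)$ on $[\delta,\infty)$. We call the result the \emph{gamma weights}. For small $q_{ij}$, the rule is essentially one draw whose logarithm is uniform on $[\log\delta,0]$. A node needs only $n$ and the probabilities of its own links. Algorithm~\ref{algo} is \AS\ with these weights and one communication round.

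\begin{algorithm}[h]
\caption{\AS\ with gamma weights at node $i$}\label{algo}
\begin{algorithmic}[1]
\Require $\mb x_i^0$, $\alpha>0$, $\mb y_i^0=\mb g_i^0=\nabla f_i(\mb x_i^0)$, table points $\mb v_{i,j}=\mb x_i^0$ for all $j$
\State Draw gamma weights for the incoming and outgoing links, and normalize them by~\eqref{AB}
\For{$k=0,1,2,\dots$}
\State $\mb x_i^{k+1}\gets\sum_ra_{ir}(\mb x_r^k-\alpha\mb y_r^k)$
\State Draw $s$ uniformly from $\{1,\dots,m_i\}$
\State $\mb g_i^{k+1}\gets\nabla f_{i,s}(\mb x_i^{k+1})-\nabla f_{i,s}(\mb v_{i,s})+\frac1{m_i}\sum_j\nabla f_{i,j}(\mb v_{i,j})$, and then $\mb v_{i,s}\gets\mb x_i^{k+1}$
\State $\mb y_i^{k+1}\gets\sum_rb_{ir}(\mb y_r^k+\mb g_r^{k+1}-\mb g_r^k)$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Assumptions and Main Results}\label{main_res}
\begin{assump}\label{net}
The links are independent, and $q_{ij}\in\{0\}\cup[n^{-3},1]$. The mean network is strongly connected and balanced, i.e., $\sum_jq_{ij}=\sum_jq_{ji}=:\Delta_i$ for every $i$.
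\end{assump}
The lower bound $n^{-3}$ only excludes links that, with high probability, never appear. Let $\chi:=\max_i\Delta_i/\min_i\Delta_i$. The effective resistances and the spectral gap of the mean network are
\[
R_{uv}:=\max_\varphi\frac{(\varphi_u-\varphi_v)^2}{\varphi^\top L_Q\varphi},\qquad
\lambda:=\min_\varphi\frac{\varphi^\top L_Q\varphi}{\min_t\sum_i\Delta_i(\varphi_i-t)^2},
\]
where $\varphi$ ranges over nonconstant vectors. Let $R:=\max_{u,v}R_{uv}$ and $R_0:=\max_{(i,j)\in\mc E}R_{ij}$. The definitions give $R_{uv}\ge1/(2\Delta_u)$ for $u\neq v$, and $\lambda\ge1/(Rn^2)$.

\begin{assump}\label{res}
$R_0\log n\le c_0$, where $c_0$ is a sufficiently small universal constant.
\end{assump}
\begin{assump}\label{cost}
Every $f_{i,j}$ is $\ell$-smooth, and $F$ is $\mu$-strongly convex.
\end{assump}
Assumption~\ref{res} is the usual condition under which sampling preserves the spectrum of an undirected graph~\cite{ss}. If all $q_{ij}$ are equal, it reads $\Delta_i\ge C\log n$, which up to the constant is necessary for strong connectivity. It does not require $R$ to be small or $\lambda$ to be large.

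\begin{theorem}\label{th1}
Let Assumptions~\ref{net} and~\ref{res} hold, use the gamma weights, and put $\zeta:=\sqrt R\,\log^{3/2}n$. With probability at least $1-n^{-10}$, the matrices $A$ and $B$ are primitive and
\[
e^{-C\zeta}\le\frac{\pi_i}{\Delta_i/\sum_j\Delta_j}\le e^{C\zeta}\quad\text{for all }i\text{ and }\bpi\in\{\bpi_r,\bpi_c\},\qquad
1-\max\{\sigma_A,\sigma_B\}\ge c\,e^{-C\zeta}\lambda .
\]
In particular, $h_r$, $h_c$, and $\psi$ are at most $\chi e^{C\zeta}$.
\end{theorem}

\begin{theorem}\label{th2}
For each of the following statements there is a sequence of symmetric mean networks, satisfying Assumptions~\ref{net} and~\ref{res} with $n\to\infty$, on which it holds with probability $1-o(1)$.
\begin{enumerate}[(a)]
\item We have $\chi\le2$ and $R=\Theta(n/\log^2n)$, and any given link-wise rule yields $\log\psi\ge\sqrt R/\log n$.
\item We have $\chi=1+o(1)$ and $R\le n^{-1/20}$, the graph is strongly connected, and the uniform weights yield
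\[
\psi\ge\exp(n^{1/20}),\qquad \max\{1-\sigma_A,1-\sigma_B\}\le\exp(-n^{1/20}).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th3}
Let Assumption~\ref{net} hold, let $R\log n\le c_0$, and let $Q$ be invariant under a group of permutations that is transitive on the nodes. With probability at least $1-n^{-10}$, the uniform weights give $h_r,h_c,\psi\le1+C\sqrt{R\log n}$, and both $1-\sigma_A$ and $1-\sigma_B$ lie in $[c\lambda,C\lambda]$.
\end{theorem}

The last result converts these estimates into complexities. Let $M:=\max_im_i$ and $\kappa:=\ell/\mu$.

\begin{theorem}\label{th4}
Let Assumption~\ref{cost} hold, and fix primitive $A,B$ of the form~\eqref{AB}. Put $h:=\max\{h_r,h_c\}$ and $\tau:=(1-\max\{\sigma_A,\sigma_B\})^{-1}$. For $\alpha=(Ch^C\ell\kappa\tau^2)^{-1}$, the iteration in Algorithm~\ref{algo} reaches $\frac1n\sum_i\E\|\mb x_i^k-\mb x^*\|^2\le\epsilon$ after
\[
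\mc O\big((M+h^{O(1)}\kappa^2\tau^2)\log(K/\epsilon)\big)
\]
communication rounds and gradient computations per node. Here $K$ is a polynomial in $M,\kappa,\tau,h$ times $\frac1n\sum_i(\|\mb x_i^0-\mb x^*\|^2+\ell^{-2}\|\nabla f_i(\mb x^*)\|^2)$.
\end{theorem}

\begin{rmk}
By Theorem~\ref{th1}, $\psi$ and $\tau$ are polynomial in $n$ whenever $R\log n\le c_0$. If $R\log^3n\to0$, then $\psi\le(1+o(1))\chi$, where $\chi$ is the spread that uniform weights have on an undirected graph with degrees $\Delta_i$. The model includes undirected and Eulerian graphs whose links fail at a common rate, block models with bottlenecks, and geometric graphs with arbitrary node positions. For example, a planar random geometric graph of degree $\Delta\ge C\log n$ has $R=O(1/\Delta)$~\cite{avin}.
\end{rmk}

\begin{rmk}
On the networks of Theorem~\ref{th2}(b), the gamma weights give $\psi=1+o(1)$ and polynomial $\tau$. Two simpler remedies fail there. Discarding the one-way links disconnects the graph. Changing the self-weights, as in node-wise weight balancing, leaves the bound on the spectral gaps in force.
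\end{rmk}

\begin{rmk}
Suppose that $\chi$ and $\zeta$ are bounded in Theorem~\ref{th1}, or that Theorem~\ref{th3} applies. Then the complexity in Theorem~\ref{th4} is $\mc O((M+\kappa^2\lambda^{-2})\log(K/\epsilon))$. This matches the guarantee of \GS~\cite{gtsaga} for doubly stochastic weights with gap $\lambda$. When all $m_i$ are of order $M\ge\kappa^2\lambda^{-2}$, the speed-up over centralized SAGA is linear in $n$.
\end{rmk}

\section{Directivity under Gamma Weights}\label{gamma}
\subsection{Preliminaries}
Reversing all links replaces $Q$ by $Q^\top$, preserves our assumptions, and exchanges $A$ with $B^\top$. It therefore suffices to study $B$.

Let $d_i:=\sum_jw_{ij}$. A nonzero vector $\nu\ge0$ \emph{balances} $W$ if $\sum_i\nu_iw_{ij}=\nu_jd_j$ for all $j$. Such a vector always exists. If $W$ is strongly connected, it is positive and unique up to scale, and $\pi_{c,i}\propto\nu_id_i$. In that case we write $X_{uv}(W):=\log(\nu_u/\nu_v)$. Moreover,
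\begin{equation}\label{gap}
\frac{\lambda_W}2\le1-\sigma_B\le\lambda_W,\qquad
\lambda_W:=\min_\varphi\frac{\sum_{i,j}\nu_iw_{ij}(\varphi_i-\varphi_j)^2}{4\min_t\sum_i\nu_id_i(\varphi_i-t)^2}.
\end{equation}
Indeed, $\sigma_B$ is the norm of $B^\top$ on the mean-zero functions in $L^2(\bpi_c)$, and $1-\lambda_W$ is the largest Rayleigh quotient there. Since $B^\top$ is the average of the identity and a contraction, $\|B^\top\varphi\|^2\le\langle\varphi,B^\top\varphi\rangle$. Hence $\sigma_B^2\le1-\lambda_W\le\sigma_B$.

We use three known results.

\begin{lem}[Matrix Chernoff bound~\cite{tropp}]\label{chernoff}
Let $W$ have independent entries in $[0,1]$ and a connected mean $\overline W$. Suppose that the endpoints of each link of $\overline W$ have resistance at most $r$ in $\overline W$. Then $\frac12L_{\overline W}\preceq L_W\preceq\frac32L_{\overline W}$, except with probability $2ne^{-1/(10r)}$.
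\end{lem}

\begin{lem}[Time reversal~{\cite[Lemma 1]{sabot11}}]\label{rev}
Let $\beta>0$ be a balanced weight on a finite strongly connected digraph. Let the stochastic matrix $\omega$ have independent rows, row $i$ being Dirichlet with parameters $(\beta_{ij})_j$, and let $\pi$ be its stationary law. Then the matrix $\check\omega_{ji}:=\pi_i\omega_{ij}/\pi_j$ has independent rows, row $j$ being Dirichlet with parameters $(\beta_{ij})_i$.
\end{lem}

\begin{lem}[Poincar\'e inequality~\cite{bobkov}, with tensorization]\label{poinc}
Let a random vector have independent coordinates with log-concave densities and variances at most $b$. Then $\Var\Phi\le12\,b\,\E\|\nabla\Phi\|_2^2$ for every Lipschitz function $\Phi$ of it.
\end{lem}

For $\beta>0$ on $\mc E$, let $\PP_\beta$ be the law of independent Poisson processes on $(0,\infty)$, one for each $e\in\mc E$, with intensities $\beta_ee^{-s}s^{-1}ds$. Let $\gamma_e$ be the sum of all the points on $e$, and let $w_e$ be the sum of those in $[\delta,\infty)$. Then $\gamma_e$ has the gamma law with shape $\beta_e$ and scale one, and $\E_\beta(\gamma_e-w_e)\le\beta_e\delta$. The number of points in $[\delta,\infty)$ is Poisson with mean $\Lambda\beta_e$.

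In the rule of Section~\ref{algo_dev}, the product of $N$ and the indicator that the link is present is Poisson with mean $q_e$. Thus \emph{for $\beta=Q/\Lambda$, the matrix $W=\{w_e\}$ has exactly the law of the gamma weights on the random graph}.

The next identity is the form in which we use the method of~\cite{sabot11,sabot13}.

\begin{lem}\label{tilt}
Let $\beta$ be balanced and let $L_Q\varphi=\mb1_u-\mb1_v$. Put $\theta_{ij}:=s\,q_{ij}(\varphi_i-\varphi_j)$, and suppose that $\beta+\theta>0$ on $\mc E$. Then $\E_{\beta+\theta}\,e^{sX_{uv}(\gamma)}=1$.
\end{lem}
\begin{proof}
Under $\PP_\beta$, the sums $\gamma_i:=\sum_j\gamma_{ij}$ are independent gamma variables. They are independent of the Dirichlet matrix $\omega_{ij}:=\gamma_{ij}/\gamma_i$. If $\nu$ balances $\gamma$, then $\gamma_j\check\omega_{ji}=\gamma_{ij}\nu_i/\nu_j$. By Lemma~\ref{rev} and the balance of $\beta$, the array $\{\gamma_{ij}\nu_i/\nu_j\}$ therefore has the same law as $\gamma$. Also,
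\[
\sum_{i,j}\theta_{ij}\log(\nu_i/\nu_j)=s(\log\nu)^\top L_Q\varphi=sX_{uv}(\gamma).
\]
Hence $\E_\beta[e^{sX_{uv}}\prod_e\gamma_e^{\theta_e}]=\E_\beta\prod_e\gamma_e^{\theta_e}$. Reweighting by $\prod_e\gamma_e^{\theta_e}$ changes the shapes from $\beta$ to $\beta+\theta$.
\end{proof}

Two obstacles remain. First, Lemma~\ref{tilt} concerns $\gamma$, which is positive on absent links. Second, the cost of changing the law of $\gamma$ is of order $\sum_e\theta_e^2/\beta_e^2$, which is not controlled by the resistance when the shapes are small. We instead change the law of $W$ only, at a cost of order $\Lambda\sum_e\theta_e^2/\beta_e$. This requires proving that the points below $\delta$ do not matter, even though $\nu$ may vary by a factor far larger than $1/\delta$.

\subsection{Sensitivity to one link}
For $W\ge0$ supported on $\mc E$ and a nonempty node set $U$, let $Z_U(W)$ be the determinant of $\operatorname{diag}(d)-W$ with the rows and columns in $U$ deleted. By the matrix-tree theorem~\cite{chaiken}, $Z_U$ is the total weight of the spanning forests directed towards $U$. It has nonnegative coefficients and is affine in each weight. For strongly connected $W$, the vector $(Z_u)_u$ balances $W$. Define
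\[
G_e:=Z_{\{x,y\}}/Z_y\quad\text{for }e=(x,y)\in\mc E,\qquad S(W):=\max_{e\in\mc E}G_e,
\]
with $S(W):=\infty$ if $W$ is not strongly connected. Write $\partial_e:=\partial/\partial w_e$.

\begin{lem}\label{stab}
Let $W$ be strongly connected, and let $e=(x,y)\in\mc E$.
\begin{enumerate}[(i)]
\item For every $U$, $0\le\partial_e\log Z_U\le G_e\le1/w_e$. Also, $\partial_eZ_x=0$, $\partial_e\log Z_y=G_e$, and $G_e\ge1/d_x$.
\item Let $W'\ge0$ be supported on $\mc E$. If $S(W)\le n^{30}$ and $\sum_e|w_e'-w_e|\le n^{-100}$, then $S(W')\le2S(W)$ and $|X_{uv}(W')-X_{uv}(W)|\le n^{-60}$ for all $u,v$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) If $x\in U$, then $Z_U$ does not involve $w_e$. Otherwise, consider the continuous-time chain with rates $W$. Let $T^U_{zx}$ be its expected time at $x$, starting from $z$, before it hits $U$. These numbers form the inverse of the matrix defining $Z_U$. Jacobi's formula gives $\partial_e\log Z_U=T^U_{xx}-T^U_{yx}$, and Cramer's rule gives $G_e=T^y_{xx}\ge1/d_x$. Stopping the chain at $y$ shows that $T^U_{xx}\le T^y_{xx}+T^U_{yx}$. Finally, $w_e\partial_eZ_y\le Z_y$, because $Z_y$ is affine in $w_e$ with nonnegative coefficients.

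(ii) Move along the segment from $W$ to $W'$. As long as $S\le2S(W)$, part (i) shows that each $\log Z_U$ has moved by at most $2n^{-70}$. Then $\log S$ has moved by at most $4n^{-70}$, so $S$ never reaches $2S(W)$. The bounds therefore hold at $W'$. In particular $Z_u(W')>0$ for all $u$, so $W'$ is strongly connected.
\end{proof}

\subsection{Proof of Theorem~\ref{th1}}
We work with $\beta=tQ/\Lambda$ for all $t\in[1,n^4]$. The case of interest is $t=1$. Note that $\beta_e\ge n^{-4}$ and $\sum_e2\beta_e\le n^6$. By Markov's inequality, the event
\[
\mc N:=\Big\{\sum_e(\gamma_e-w_e)\le n^{-100}\Big\}
\]
fails with probability at most $n^{-94}$ under $\PP_{\beta'}$, for every $\beta'\le2\beta$.

\emph{Step 1: a tail bound when $S$ is small.} For $u\ne v$, put $x_{uv}:=100\Lambda\sqrt{R_{uv}\log n}$. We claim that
\begin{equation}\label{tail}
\PP_\beta\big(S(W)\le n^{30},\ |X_{uv}(W)|>2x_{uv}\big)\le n^{-45}.
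\end{equation}
Take $\varphi$ and $\theta$ as in Lemma~\ref{tilt}, with $s:=\Lambda^{-1}\sqrt{\log n/R_{uv}}$. We have $\varphi^\top L_Q\varphi=R_{uv}$, so $|\varphi_i-\varphi_j|\le\sqrt{R_0R_{uv}}$ on $\mc E$. Consequently,
\[
\frac{|\theta_e|}{\beta_e}\le\sqrt{R_0\log n}\le\frac12,\qquad
\Lambda\sum_e\frac{\theta_e^2}{\beta_e+\theta_e}\le2\Lambda^2s^2R_{uv}=2\log n .
\]
Let $\mc D:=\{S(W)\le n^{30},\,X_{uv}(W)>2x_{uv}\}$. On $\mc D\cap\mc N$, Lemma~\ref{stab}(ii) gives $X_{uv}(\gamma)>x_{uv}$, since $x_{uv}\ge n^{-60}$. Lemma~\ref{tilt} and Markov's inequality then give
\[
\PP_{\beta+\theta}(\mc D)\le e^{-sx_{uv}}+n^{-94}\le2n^{-94}.
\]
The event $\mc D$ depends only on the points in $[\delta,\infty)$. For these points, the likelihood ratio of $\PP_\beta$ to $\PP_{\beta+\theta}$ is that of their Poisson counts. The ratio of the Poisson law of mean $a$ to that of mean $b$ has second moment $e^{(a-b)^2/b}$ under the latter. The full ratio thus has second moment at most $n^2$. By the Cauchy--Schwarz inequality, $\PP_\beta(\mc D)\le\sqrt2\,n^{-46}$. Exchanging $u$ and $v$ completes the proof of~\eqref{tail}.

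\emph{Step 2: intermediate values of $S$ are rare.} We claim that
\begin{equation}\label{layer}
\PP_\beta\big(n^9\le S(\gamma)\le n^{10}\big)\le n^{-38}.
\end{equation}
Fix $e=(i,j)\in\mc E$. By Assumption~\ref{res}, $2x_{ij}\le\frac12\log n$. By~\eqref{tail} and Lemma~\ref{stab}(ii), the event
\[
\mc B_e:=\{S(\gamma)\le n^{21},\ |X_{ji}(\gamma)|>\log n\}
\]
has probability at most $2n^{-45}$. Let $\mc C_e:=\{S(\gamma)\le n^{10},\,G_e(\gamma)\ge n^9\}\setminus\mc B_e$.

Take $\gamma\in\mc C_e$. Then $|X_{ji}(\gamma)|\le\log n$ and $\gamma_e\le n^{-9}$. Replace $\gamma_e$ by any value in $[1,2]$. By Lemma~\ref{stab}(i) and affinity, each $Z_U$ is multiplied by a factor in $[1,1+2n^{10}]$. Moreover, $Z_i$ is unchanged and $Z_j$ grows by a factor of at least $n^9/2$. The new array therefore lies in $\mc B_e$. Conditioning on the other weights gives
\[
\PP_\beta(\mc C_e)\le\frac{\PP_\beta(\gamma_e\le1)}{\PP_\beta(1\le\gamma_e\le2)}\,\PP_\beta(\mc B_e).
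\]
If $\beta_e\le1$, the density of $\gamma_e$ on $[1,2]$ is at least $\beta_e/15$. If $\beta_e>1$, its density at $s+1$ is at least a third of its density at $s$. In both cases the fraction is at most $15n^4$. The event in~\eqref{layer} is contained in $\bigcup_e(\mc B_e\cup\mc C_e)$, which proves the claim.

\emph{Step 3: large values of $S$ are rare.} Let $\Phi$ be $\log_nS(\gamma)-9$ clipped to $[0,1]$, viewed as a function of the variables $\log\gamma_e$. By Lemma~\ref{stab}(i), it is $1$-Lipschitz in each of them. Its gradient vanishes outside the event in~\eqref{layer}. Each $\log\gamma_e$ has a log-concave density and variance $\sum_{k\ge0}(\beta_e+k)^{-2}\le2n^8$. Lemma~\ref{poinc} gives
\[
\E\Phi\,(1-\E\Phi)=\Var\Phi+\E[\Phi(1-\Phi)]\le(24n^{10}+1)\,n^{-38}\le n^{-27}.
\]
So, for every $t$, either $\E\Phi\le2n^{-27}$ or $\E\Phi\ge1-2n^{-27}$.

At $t=n^4$ all shapes are at least one. Since $G_e\le1/\gamma_e$, we then have $\E\Phi\le\sum_e\PP_\beta(\gamma_e\le n^{-9})\le n^{-7}$, and the first alternative holds. As $\E\Phi$ is continuous in $t$, the first alternative also holds at $t=1$.

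Now let $t=1$. Except with probability $n^{-26}$, the event $\mc N$ holds, $S(\gamma)\le n^{10}$, and none of the events in~\eqref{tail} occurs. Then $S(W)\le2n^{10}$, so $W$ is strongly connected, and
\begin{equation}\label{nu}
|X_{uv}(W)|\le200\Lambda\sqrt{R_{uv}\log n}\le C\zeta\qquad\text{for all }u,v .
\end{equation}

\emph{Step 4: degrees and spectral gap.} The sum $\gamma_i=\sum_j\gamma_{ij}$ is gamma with shape $a=\Delta_i/\Lambda\ge c/(R_0\log n)$. The Chernoff bound gives
\[
\PP\big(|\log(\gamma_i/a)|>x\big)\le2e^{-a\min\{x,x^2\}/3}.
\]
For $x=C\sqrt{R_0}\log^{3/2}n\le C\zeta$, this is at most $n^{-13}$ by Assumption~\ref{res}. On the event of Step 3, $\gamma_i\ge n^{-10}$ by Lemma~\ref{stab}(i), and $|d_i-\gamma_i|\le n^{-100}$. Hence $|\log(\Lambda d_i/\Delta_i)|\le C\zeta$ for all $i$. With~\eqref{nu} and $\pi_{c,i}\propto\nu_id_i$, this proves the bound on $\bpi_c$.

Next let $b:=1+C_1R_0\log^2n$, where $C_1$ is a large constant. For small $c_0$ we have $e^{-b}\ge\delta$ and $b\le1+C\zeta$. Counting the points in $[e^{-b},1]$ gives $\PP(w_e\ge e^{-b})\ge bq_e/(6\Lambda)$. We apply Lemma~\ref{chernoff} to the indicators of these events, with $r=6\Lambda R_0/b\le1/(140\log n)$. Except with probability $n^{-12}$,
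\[
L_W\succeq\frac{e^{-b}}{12\Lambda}\,L_Q .
\]
Inserting this, \eqref{nu}, and the degree bound into~\eqref{gap} gives $1-\sigma_B\ge ce^{-C\zeta}\lambda$.

The same estimates hold for $A$. They give $n\bpi_r^\top\bpi_c\ge e^{-C\zeta}\,n\sum_i\Delta_i^2/(\sum_i\Delta_i)^2\ge e^{-C\zeta}$, and the bound on $\psi$ follows. \qed

\section{Lower Bounds}\label{lower}
\textbf{Proof of Theorem~\ref{th2}(a)}: The mechanism is the accumulation of independent errors along a line, as in Sinai's walk~\cite{sinai}. Take $J$ cliques of size $m=\lceil C\log J\rceil$, with $q_{ij}=1/2$ inside each. Clique $l$ contains two nodes $u_{l-1}$ and $u_l$, and consecutive cliques share only the node $u_l$. Then $\chi=2$, $R_0=2/m$, and $R=2J/m$, so both assumptions hold.

The matrix $W$ is strongly connected exactly when its restriction to each clique is. In that case, by induction along the chain, $\nu$ balances each clique separately. Thus $\nu_{u_l}/\nu_{u_{l-1}}=Z_{u_l}/Z_{u_{l-1}}$, computed inside clique $l$. The denominator does not involve the links leaving $u_{l-1}$. The numerator is a linear form in their presence indicators, with nonnegative coefficients.

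Condition on the nominal weights and on all links except, for each $l\ge2$, those leaving $u_{l-1}$ in clique $l$. This fixes $d_{u_0}$, $d_{u_J}$, and all the coefficients. In each clique $l\geq2$, reveal also the remaining links except one of largest coefficient. We are left with $J-1$ independent fair bits.

Switching a bit on raises $\log(\pi_{c,u_J}/\pi_{c,u_0})$ by at least $\log(1+\frac1{m-2})\ge1/m$. So the strongly connected outcomes for which this logarithm lies in a given half-open interval of length $1/m$ form an antichain. By Sperner's theorem, as used in~\cite{erdos}, they have probability at most $(J-1)^{-1/2}$. Therefore
\[
\PP(W\text{ is strongly connected},\ \log h_c\le x)\le\frac{2xm+1}{\sqrt{J-1}} .
\]
This tends to zero for $x=3\sqrt R/\log n$. The claim follows from $\psi\ge\sqrt{h_c}/n$ and $R=\Theta(n/\log^2n)$. \qed

\medskip
\textbf{Proof of Theorem~\ref{th2}(b)}: We repeat the bias described in Section~\ref{algo_dev} over many layers. A related effect on lattices, nonzero velocity despite zero mean drift, appears in~\cite{bsz}.

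\emph{The network.} For a large integer $k$, let $J=k^2$, $N=k^4$, and $m=k^{13}$. The network consists of cliques of size $m$, with $q_{ij}=1$ inside each. There are \emph{hubs} $H_{-J},\dots,H_J$, and $N$ \emph{relays} between every two consecutive hubs. Of those two hubs, the one farther from $H_0$ is called outer and the other inner.

Each relay is joined to its outer hub by $k$ two-way links with $q_{ij}=1$. All these links have distinct endpoints. Between a relay and its inner hub, every ordered pair in either direction has $q_{ij}=1-e^{-k/m^2}$. Thus $Q$ is symmetric, $n\sim2k^{19}$, and $\Delta_i\in[m-1,m+1]$.

To bound $R$, route a unit flow that is spread evenly over the relays and possible links of each layer it crosses. Leaving or entering a terminal relay costs energy $O(1/k)$. Each layer costs $O(1/(Nk))$, and each clique costs $O(1/m)$. By Thomson's principle, $R=O(1/k)\le n^{-1/20}$.

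\emph{Reduction to cliques.} Generate the random links by placing a Poisson number of points, of mean $k/m^2$, on each ordered pair. A relay then receives $b$ points from its inner hub and sends $b'$ to it, where $b,b'$ are independent Poisson variables of mean $k$. Count a reliable two-way link as one link. The expected number of pairs of inter-clique links that share an endpoint is $O(J(Nk)^2/m)=o(1)$. We may therefore assume that there is no such pair. We may also assume that all $b,b'$ are positive, so that the graph is strongly connected.

Let $\nu(H)$ be the sum of $\nu$ over a clique $H$. At the tail $x\in H$ of a random link, balance gives $\nu_x=\nu(H)/(m+1)$. At the endpoints $x\in H$ and $y\in H'$ of a reliable link, it gives $\nu_x-\nu_y=(\nu(H)-\nu(H'))/(m+2)$.

Put $a:=k(m+1)/(m+2)$. Let $s$, $s_{\rm out}$, and $s_{\rm in}$ be the masses of a relay and of its two hubs. Conservation of flow at the relay reads
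\[
a(s-s_{\rm out})=bs_{\rm in}-b's .
\]
Both sides equal $a(bs_{\rm in}-b's_{\rm out})/(a+b')$, which is $m+1$ times the net outward flow through the relay. The net flow across a layer is zero. Summing over its $N$ relays therefore gives
\[
\frac{s_{\rm out}}{s_{\rm in}}=1+\frac{\sum a(b-b')/(a+b')}{\sum ab'/(a+b')} .
\]

\emph{The bias.} The denominator is at most $Nk$. The terms in the numerator are independent, with second moments at most $2k$. By the Poisson identity $\E[b'f(b')]=k\,\E f(b'+1)$ and Jensen's inequality, each has mean
\[
ak\,\E\frac1{(a+b')(a+b'+1)}\ge\frac{ak}{(a+k+1)^2}\ge\frac15 .
\]
By Chebyshev's inequality, the numerator exceeds $N/10$ in all $2J$ layers, except with probability $400Jk/N=o(1)$. Hence
\[
\nu(H_{\pm J})\ge\Big(1+\frac1{10k}\Big)^J\nu(H_0)\ge e^{k/20}\,\nu(H_0).
\]
All degrees equal $m-1$ or $m$, so $h_c\ge\frac12e^{k/20}$. The same holds for $h_r$, and thus $\psi\ge e^{k/20}/(2n)$.

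Finally, in~\eqref{gap} let $\varphi$ be the indicator of the nodes to the left of $H_0$. The numerator is at most $2\nu(H_0)$, and the denominator is at least $(m-1)\min_\pm\nu(H_{\pm J})$. Hence $1-\sigma_B\le e^{-k/20}$, and likewise for $A$. Since $k\sim(n/2)^{1/19}$, the theorem follows.

If the self-weights are changed, the stationary flows remain proportional to $\nu_iw_{ij}$, and the stationary mass of each node is still at least its outflow. The same test function then gives the same bound on the gaps. \qed

\section{Uniform Weights on Symmetric Networks}\label{sym}
Transitivity forces the mean of $X_{uv}$ to vanish, so it remains to prove concentration. We can bound the sensitivity of $X_{uv}$ only where $\nu$ is already nearly constant. A continuity argument removes this circularity.

For $t\in[0,1]$, let the $w_{ij}$ be independent under $\PP_t$. With probability $t$, $w_{ij}$ is a Bernoulli variable of mean $q_{ij}$, and otherwise it equals $q_{ij}$. Thus $\PP_1$ is the law of the uniform weights. Let $W^e$ be $W$ with the entry $e$ resampled, and let $\E'$ average over the new value. Define
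\[
\mc G:=\{\tfrac12L_Q\preceq L_W\preceq\tfrac32L_Q\},\qquad Y:=\max_{u,v}X_{uv},\qquad V:=640R,\qquad \eta:=90\sqrt{V\log n},
\]
with $Y:=\infty$ if $W$ is not strongly connected. For small $c_0$ we have $2\eta\le\log2$, and $\PP_t(\mc G^c)\le n^{-200}$ by Lemma~\ref{chernoff}.

\begin{lem}\label{sens}
Let $W\in\mc G$ satisfy $Y(W)\le2\eta$. For all $u,v$, we have $|X_{uv}(W^e)-X_{uv}(W)|\le\eta$ whenever $W^e\in\mc G$, and
\[
\sum_e\E'\big[(X_{uv}(W^e)-X_{uv}(W))^2;\,W^e\in\mc G\big]\le V .
\]
\end{lem}
\begin{proof}
Scale $\nu$ so that $1\le\nu_x\le2$. The system
\begin{equation}\label{pois}
\nu_x\sum_yw_{xy}(\varphi_x-\varphi_y)=\mb1_u(x)-\mb1_v(x)\qquad\text{for all }x
\end{equation}
is solvable, since its matrix has rank $n-1$ and zero column sums. Multiplying by $\varphi_x$, summing, and using balance gives
\[
\tfrac14\varphi^\top L_Q\varphi\le\tfrac12\sum_{x,y}\nu_xw_{xy}(\varphi_x-\varphi_y)^2=\varphi_u-\varphi_v\le\sqrt{R\,\varphi^\top L_Q\varphi}.
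\]
Hence $\varphi^\top L_Q\varphi\le16R$ and $|\varphi_x-\varphi_y|\le4R$ for all $x,y$.

Let $W^e\in\mc G$ have the new value $w'$ at $e=(i,j)$. Let $\nu'$ balance $W^e$, scaled so that $\rho:=\nu'/\nu$ has maximum one. Multiply~\eqref{pois} by $\rho_x$ and sum. The corresponding sum for $W^e$ vanishes by balance, so
\[
\rho_u-\rho_v=\nu'_i(w_{ij}-w')(\varphi_i-\varphi_j).
\]
Thus $|\rho_u-\rho_v|\le8R$ for every pair $u,v$, and $\rho\ge1/2$. The matrix $W^e$ is weakly connected and has a positive balancing vector, so it is strongly connected. Moreover,
\[
|X_{uv}(W^e)-X_{uv}(W)|=|\log(\rho_u/\rho_v)|\le4|w_{ij}-w'|\,|\varphi_i-\varphi_j|\le16R\le\eta .
\]
Since $\E'(w_{ij}-w')^2\le w_{ij}+q_{ij}$, the sum in the lemma is at most $16\,\varphi^\top(L_W+L_Q)\varphi\le640R$.
\end{proof}

\begin{lem}\label{conc_lem}
Let $|f|\le\eta$, and let $\mc H$ be an event. Suppose that $\sum_e\E'[(f(W)-f(W^e))_+^2;\,W^e\in\mc H]\le V$ for every $W\in\mc H$. Then, for $s,x>0$,
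\[
\PP_t(f\ge\E f+x)\le\exp\big(-sx+s^2V+8n^2s^2\eta^2e^{2s\eta}\,\PP_t(\mc H^c)\big).
\]
\end{lem}
\begin{proof}
Write $\operatorname{Ent}Z:=\E[Z\log Z]-\E Z\log\E Z$. The modified logarithmic Sobolev inequality~\cite[Theorem 6.15]{blm} gives, for $a>0$,
\[
\operatorname{Ent}e^{af}\le a^2\,\E\Big[e^{af}\sum_e(f(W)-f(W^e))_+^2\Big].
\]
Terms with $W\notin\mc H$ or $W^e\notin\mc H$ contribute at most $8n^2a^2\eta^2e^{a\eta}\PP_t(\mc H^c)$, while $\E e^{af}\ge e^{-a\eta}$. So $\operatorname{Ent}e^{af}\le a^2V'\E e^{af}$ for $a\le s$, where $V':=V+8n^2\eta^2e^{2s\eta}\PP_t(\mc H^c)$. Equivalently, the derivative of $a^{-1}\log\E e^{af}$ is at most $V'$. Integrate over $(0,s)$ and apply Markov's inequality.
\end{proof}

\textbf{Proof of Theorem~\ref{th3}}: Let $\mc A:=\mc G\cap\{Y<\eta\}$. We show that, for every $t$,
\begin{equation}\label{boot}
\PP_t(\mc A^c)\le n^{-40}\quad\Longrightarrow\quad\PP_t(\mc A^c)\le n^{-42}.
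\end{equation}
Both $\PP_t$ and $\mc A$ are invariant under the group. Hence $\E[\log\nu_u-\frac1n\sum_x\log\nu_x;\,\mc A]$ does not depend on $u$, and $f:=X_{uv}\mb1_{\mc A}$ has mean zero. By Lemma~\ref{sens}, we may apply Lemma~\ref{conc_lem} with $\mc H=\mc A$, $s=16\eta^{-1}\log n$, and $x=\eta/4$. Under the premise of~\eqref{boot}, it gives $\PP_t(f\ge\eta/4)\le n^{-3}$. A union bound over $u,v$ then yields $\E\min\{Y,\eta\}\le\eta/2$.

Next take $f:=\min\{Y,\eta\}$ and $\mc H=\mc G$. We check the hypothesis of Lemma~\ref{conc_lem} for $W\in\mc G$. If $Y(W)\le2\eta$, the decrease of $f$ is at most the change in $X_{uv}$ for a pair attaining $Y(W)$, so Lemma~\ref{sens} applies. If $Y(W)>2\eta$, Lemma~\ref{sens} applied at $W^e$ shows that no $W^e\in\mc G$ has $Y(W^e)<\eta$, so $f$ cannot decrease. With $s=90\eta^{-1}\log n$ and $x=\eta/2$, we obtain $\PP_t(Y\ge\eta)\le n^{-43}$. This proves~\eqref{boot}.

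At $t=0$ we have $W=Q$, so $\nu$ is constant and $\PP_0(\mc A^c)=0$. The probability $\PP_t(\mc A^c)$ is a polynomial in $t$, and by~\eqref{boot} it avoids the interval $(n^{-42},n^{-40}]$. Hence $\PP_1(\mc A^c)\le n^{-42}$.

All mean degrees equal some $\Delta\ge1/(2R)$. The scalar Chernoff bound gives $|d_i/\Delta-1|\le C\sqrt{R\log n}$ for all $i$, except with probability $n^{-11}$. The theorem follows from $\pi_{c,i}\propto\nu_id_i$ and~\eqref{gap}. \qed

\section{Convergence of \AS}\label{conv}
The analysis in~\cite{absaga} uses repeated communication to make the tracking error small. We instead write this error as a difference of consecutive terms and absorb it into the weighted average. Related multi-step arguments for stochastic push-pull appear in~\cite{lly,youpu}.

\medskip
\textbf{Proof of Theorem~\ref{th4}}: We write $\lesssim$ and $O_h(\cdot)$ for bounds up to a factor $Ch^C$, and we let matrices act blockwise. The norms $\|\cdot\|_r$, $\|\cdot\|_c$, and $\|\cdot\|_2$ are equivalent up to such factors. Also, $\vartheta:=n\bpi_r^\top\bpi_c\in[1/h,h]$.

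Let $\mb g^*$ stack the vectors $\nabla f_i(\mb x^*)$, so that $B^\infty\mb g^*=0$. With $\widetilde B:=B-B^\infty$, define
\[
\mb e^{k+1}:=\widetilde B(\mb e^k+\mb g^k-\mb g^*),\qquad
\mb e^0:=(I-\widetilde B)^{-1}\big[\widetilde B(\mb g^0-\mb g^*)-(I-B^\infty)\mb g^0\big].
\]
The sequences $\mb e^{k+1}-\mb e^k$ and $(I-B^\infty)\mb y^k$ obey the same recursion and agree at $k=0$. Since $B^\infty\mb y^k=B^\infty\mb g^k$, we obtain
\begin{equation}\label{ydec}
\mb y^k=B^\infty(\mb g^k-\mb g^*)+\mb e^{k+1}-\mb e^k .
\end{equation}
Therefore $\mb z^k:=\bpi_r^\top(\mb x^k+\alpha\mb e^k)$ satisfies $\mb z^{k+1}=\mb z^k-\frac{\alpha\vartheta}n\sum_i\mb g_i^k$.

Define the error terms
\begin{gather*}
E_k:=\tfrac1n\E\|\mb e^k\|_c^2,\qquad U_k:=\tfrac1n\E\|\mb x^k-A^\infty\mb x^k\|_r^2,\qquad O_k:=\E\|\mb z^k-\mb x^*\|^2,\\
D_k:=\tfrac1n\sum_i\E\|\mb x_i^k-\mb z^k\|^2,\qquad V_k:=\tfrac1n\E\|\mb g^k-\mb g^*\|_2^2 .
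\end{gather*}
Let $T_{i,k}:=\frac1{m_i}\sum_j\E\|\mb v_{i,j}-\mb x^*\|^2$, for the table used to form $\mb g_i^k$. Then
\begin{align*}
E_{k+1}&\le(1-1/\tau)E_k+O_h(\tau V_k),\\
U_{k+1}&\le(1-1/\tau)U_k+O_h\big(\tau\alpha^2(E_k+V_k)\big),\\
O_{k+1}&\le(1-\alpha\vartheta\mu)O_k+\alpha\vartheta\ell\kappa D_k+\alpha^2\vartheta^2V_k,\\
T_{i,k+1}&=(1-1/m_i)T_{i,k}+\E\|\mb x_i^k-\mb x^*\|^2/m_i .
\end{align*}
The first three lines use $(\sigma a+b)^2\le\sigma a^2+b^2/(1-\sigma)$, and the second also uses~\eqref{ydec}. The third uses that $\mb g_i^k$ is conditionally unbiased for $\nabla f_i(\mb x_i^k)$, and that a gradient step on $F$ of length $\alpha\vartheta\le1/\ell$ contracts by $1-\alpha\vartheta\mu$. The definitions and smoothness further give
\[
D_k\lesssim U_k+\alpha^2E_k,\qquad V_k\lesssim\ell^2\Big(D_k+O_k+\frac1n\sum_iT_{i,k}\Big).
\]

Let $\rho:=1-\frac12\min\{1/M,\alpha\vartheta\mu\}$, and note that $\alpha\vartheta\mu\le1/\tau$. For a finite horizon $k_0$, write $[u]:=\sum_{k\le k_0}\rho^{-k}u_k$. If nonnegative sequences satisfy $u_{k+1}\le(1-a)u_k+b_k$ with $2(1-\rho)\le a\le1$, then $[u]\le\frac2a(u_0+[b])$. Applying this to the four recursions gives, up to additive terms that depend only on the initial errors and the parameters,
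\[
[D]\lesssim\alpha^2\tau^4[V],\qquad [O]\lesssim\kappa^2[D]+\frac\alpha\mu[V],\qquad [V]\lesssim\ell^2([D]+[O]).
\]
Substitution bounds $[V]$ by the initial terms plus $O_h(\alpha^2\ell^2\kappa^2\tau^4+\alpha\ell\kappa)[V]$. For the stated step-size, this coefficient is at most $1/2$. Hence $[D]+[O]\le K/2$ for every $k_0$, with $K$ of the stated form. It follows that $\frac1n\sum_i\E\|\mb x_i^k-\mb x^*\|^2\le K\rho^k$. \qed

\section{Conclusions}\label{conc}
When a network is balanced on average and its links are independent, the cost of direction depends strongly on the weights. Uniform weights suffice on vertex-transitive networks of small resistance, but in general they can amplify a small bias into a stretched exponential directivity constant. Gamma weights remove this bias on every network in the model. They leave a dependence on the effective resistance that no link-wise rule can improve beyond logarithmic factors in the exponent. The results are asymptotic, and we have not optimized the constants or the powers of $\log n$. Our rule requires each node to know the probabilities of its own links; whether this knowledge can be dispensed with remains open.

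\end{document}
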